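# Distributed Nonconvex Optimization: The Price of Querying First and a Tight Query–Feedback Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Chebyshev-proxy algorithm CPCA minimizes the average of $N$ local objectives, and it finishes all function evaluations before exchanging information about them. This article determines the cost of that separation. We consider Lipschitz univariate objectives whose $v$-th derivatives have bounded variation, where $v\ge1$. Each agent makes $n$ exact evaluations, with $n$ above a constant depending on $v$. Before its last evaluation, it receives $B$ bits from a hub whose incoming traffic is not charged. We prove that the best accuracy attainable with probability $2/3$ is
$$\Theta\Big(n^{-v}\big/\sqrt{N\min\{B+1,n,N\}}\Big).$$
At high accuracy, every algorithm that queries first therefore needs $\Omega(N^{1/(2v)})$ times the optimal number of evaluations. Removing this loss takes $\Theta(N)$ bits per agent. Without a hub, one intermediate exchange over a bounded-degree spanning tree attains the trade-off up to a logarithm. We also extend the trade-off to sufficiently smooth multivariate Sobolev classes.

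## I. Introduction

Distributed optimization consumes two resources: evaluations of local objectives (*queries*) and communication. Most algorithms alternate between them. He, He, Chen, and Guan [1] proposed a different architecture for univariate problems. In their algorithm CPCA, each agent first builds a polynomial proxy of its own objective. The network then averages and minimizes the proxies without further queries.

When the $v$-th derivatives have bounded variation, $n$ queries per agent give CPCA accuracy $O(n^{-v})$ [1, Lemma 2]. We determine how far this bound can be improved, both within that architecture and outside it.

### A. Related Work

*Query Complexity of Global Optimization:* For a single objective, lower bounds based on hidden bumps are classical [2]. Krieg [3] recently compared randomized and deterministic algorithms on general convex symmetric classes. These results involve no communication constraint.

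*Parametric Integration:* Estimating an average of functions is a discrete form of parametric integration, where interpolation combined with Monte Carlo sampling improves on deterministic rates [4]. Heinrich [5] showed that adaptive randomized algorithms can be polynomially better than nonadaptive ones for such problems. His use of pilot samples to find where the input is large is the closest precedent for our algorithm. Our lower bound must handle agents that are fully adaptive locally and partly informed about one another.

*Collaborative Bandits:* For agents sampling the same noisy arms, Hillel et al. [6] showed that one final communication round yields a speed-up of about $\sqrt N$ and no more. Tao, Zhang, and Zhou [7] studied multiple rounds. Here the agents hold different functions, the observations are exact, and interaction is measured in bits.

*Communication Complexity:* The lower bounds in [8], [9] count all transmitted bits and treat local queries as free. We count queries, and only those bits that can influence queries.

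### B. Motivations

An objective whose $v$-th derivative has bounded variation can be irregular in only a few places. An agent may be unable to afford finding its own irregular places. However, a place matters to the average only if many agents are irregular there, and then some agent is likely to notice it.

An algorithm that queries first cannot use this discovery, because the others learn of it too late. We ask how much is lost and how much information is needed to recover the loss.

### C. Contributions

The first two results concern the univariate class and hub model of Section II.

- We prove the lower bound $\Omega\big(n^{-v}/\sqrt{N\min\{B+1,n,N\}}\big)$. It allows shared randomness, local adaptivity, individual messages, and any number of rounds. It holds even if $n$ and $B$ are only averages over the agents.
- We give a Vote-and-Elimination Sampling Algorithm (VESA) that matches it up to a factor depending only on $v$, for all $N$, all $B$, and all $n\ge35(3v+2)$.
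- We give a version for connected graphs that loses a logarithm in accuracy. We also extend the tight bound to $W^s_\gamma([0,1]^d)$ when $1\le\gamma\le2$ and $s/d-1/\gamma>1$.

### D. Organization and Notations

Section II defines the model and Section III develops VESA. Section IV states the matching bounds, Section V gives the extensions, and Section VI concludes. The longer proofs are in the Appendix.

*Notations:* $\|\cdot\|_J$ is the supremum norm on $J$, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ for a random variable $X$. Unless stated otherwise, implicit constants depend only on $v$.

## II. Problem Description and Preliminaries

### A. Problem Description

Agent $i$ can evaluate $f_i$ exactly at any point. The network must solve
$$f^*=\min_{x\in[0,1]}f(x),\qquad f=\frac1N\sum_{i=1}^Nf_i .$$

**Assumption 1.** An integer $v\ge1$ is fixed. Each $f_i$ is $1$-Lipschitz, $f_i^{(v-1)}$ is absolutely continuous, and $f_i^{(v)}$ has total variation at most $1$.

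This is the finite-smoothness class of [1], with its constants normalized.

**Assumption 2.** All parties share a random seed. Each agent runs a sequential program. Its next action is to query its objective, read one bit, or halt, and is determined by the seed and its own earlier observations. A *hub* sees all queries and answers as they occur. It schedules the agents, supplies the bits they read, and produces the output.

An *$(n,B)$-algorithm* lets each agent make at most $n$ queries and read at most $B$ bits. It has *accuracy $\epsilon$* if, on every input, its output $(\hat x,\hat y)$ satisfies
$$f(\hat x)-f^*\le\epsilon,\qquad|\hat y-f^*|\le\epsilon\tag{1}$$
with probability at least $2/3$. Let $e(N,n,B)$ be the infimum of the attainable accuracies.

The hub can simulate any network. Our lower bounds thus apply on every graph, provided that the bits an agent reads encode everything it learns from others before its last query, including timing. Later communication is free. Algorithms that query first, including CPCA on a known interval, have $B=0$.

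### B. Preliminaries

*Interpolation:* On an interval $C$, let $\Pi_C$ denote interpolation of degree $v-1$ at $v$ Chebyshev points. The operator $\mathrm{Id}-\Pi_C$ annihilates polynomials of degree below $v$ and has norm $O(1)$ in $\|\cdot\|_C$.

*A maximal inequality:* Let $(u_i,D_i)$ be independent pairs of bounded random variables, and let $X_i(y)=D_i\mathbf 1\{u_i\le y\}$. For $p\ge2$,
$$\mathbb E\sup_y\Big|\sum_i\big(X_i(y)-\mathbb EX_i(y)\big)\Big|^p\le(4\sqrt p)^p\,\mathbb E\Big(\sum_iD_i^2\Big)^{p/2}.\tag{2}$$
Indeed, symmetrization by random signs costs a factor $2$ in $L_p$ [10]. Given the pairs, the supremum is at most the largest absolute partial sum in the order of the $u_i$. Doob's inequality costs another factor $2$, and Khintchine's inequality costs $\sqrt p$.

*Bounded sums:* Let $V$ be a sum of independent $[0,1]$-valued variables, with mean $\lambda$. Convexity gives $\mathbb Ez^V\le e^{(z-1)\lambda}$ for $z>0$. Hence
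$$\mathbb E\frac1{1+V}\le\frac1\lambda,\qquad\mathbb P(V\le\lambda/2)\le e^{-\lambda/8},\qquad\|V\|_m\le2\lambda+m\quad(m\ge1).\tag{3}$$
For the first bound, integrate over $z\in(0,1)$. For the second, take $z=1/2$. For the third, $z=e$ gives $\mathbb P(V>2\lambda+t)\le e^{-t}$.

## III. VESA: Design and Analysis

The algorithm combines three known ideas: interpolation with a Monte Carlo correction [4], allocation of samples according to variance [5], [11], and elimination with increasing precision [12]. We arrange them so that $O(M)$ feedback bits reduce the error by a factor of order $\sqrt M$, with no logarithmic loss.

### A. Construction of Randomized Local Proxies

Fix a small $\eta>0$ and put $\rho=1-v\eta$. With $U_1,\dots,U_v$ independent and uniform on $[0,1]$, define
$$\tilde f_i(x)=\mathbb Ef_i\big(\rho x+\eta(U_1+\dots+U_v)\big).$$
Then $|\tilde f_i-f_i|\le v\eta$, and $\varphi_i=\tilde f_i^{(v)}$ has total variation at most $1$. Each value of $\varphi_i$ costs $v+1$ queries, because
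$$\varphi_i(x)=(\rho/\eta)^v\sum_{j=0}^v(-1)^{v-j}\binom vjf_i(\rho x+j\eta).$$

On a *cell* $C=[a,a+\ell]$, agent $i$ draws fresh independent uniform points $u,u'\in C$. It forms
$$D_{i,C}=\varphi_i(u)-\varphi_i(u'),$$
$$G_i(x)=\varphi_i(u')\frac{(x-a)^v}{v!}+\ell D_{i,C}\,\mathbf 1\{u\le x\}\frac{(x-u)^{v-1}}{(v-1)!}.$$
Its proxy on $C$ is
$$p_i=\Pi_Cf_i+(\mathrm{Id}-\Pi_C)G_i .\tag{4}$$
This takes $3v+2$ queries. Write $\bar p=\frac1N\sum_ip_i$. At an endpoint shared by two cells, either proxy may be used.

For a family $\mathcal C$ of nonoverlapping cells of common length $\ell$, let
$$S(\mathcal C)=\sum_i\sum_{C\in\mathcal C}D_{i,C}^2,\qquad w(\mathcal C)=\ell^{2v}\,\mathbb ES(\mathcal C).$$

**Lemma 1.** *Under Assumption 1, the following hold.*

*(a) For any nonoverlapping cells and every $i$, we have $\sum_CD_{i,C}^2\le1$.*

*(b) Splitting every cell of $\mathcal C$ into $q$ equal cells multiplies $w(\mathcal C)$ by at most $1/q$.*

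*(c) On the union of $\mathcal C$ we have $|\bar p-f|\le\xi+\beta$. Here $\beta=O(\eta)$ is deterministic, and the random variable $\xi\ge0$ satisfies, for all $p\ge2$,*
$$\|\xi\|_p=O\big(\sqrt p\,\ell^vN^{-1}\|S(\mathcal C)\|_{p/2}^{1/2}\big).$$
*In particular, $\mathbb E\xi^2\le c_0^2\,w(\mathcal C)/N^2$ for a constant $c_0=c_0(v)$.*

*Proof.* See Appendix A. ∎

### B. Vote-based Refinement

Fix integers $1\le M\le N$ and $k\ge1$. Divide $[0,1]$ into $M$ equal *blocks*, and each block into $k$ cells of length $h=1/(Mk)$. Let $\mathcal C_j$ be the cells of block $j$, and let $W_j=\mathbb ES(\mathcal C_j)$.

Partition the agents into $M$ nonempty groups of size at most $2N/M$. Each group independently selects a uniformly random member $i$, who samples $D_{i,C}$ on every cell. That member votes for block $j$ with probability $\sum_{C\in\mathcal C_j}D_{i,C}^2$, and abstains with the remaining probability. Lemma 1(a) makes this rule well defined.

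Let $b_j$ be one plus the number of votes for block $j$. Divide that block into $b_j$ equal *pieces*. There are between $M$ and $2M$ pieces in total.

**Lemma 2.** *For each $j$, $\mathbb E[W_j/b_j]\le2N/M$. With probability at least $0.9$, every $j$ satisfies $W_j/b_j\le16(N/M)\ln(10M)$.*

*Proof.* The variable $b_j-1$ is a sum of independent Bernoulli variables, with mean $\lambda_j\ge W_jM/(2N)$. The first claim follows from (3). By (3) and a union bound, with probability at least $0.9$ every $j$ has $\lambda_j\le8\ln(10M)$ or $b_j\ge\lambda_j/2$. In both cases $\lambda_j/b_j\le8\ln(10M)$. ∎

### C. Optimization via Successive Elimination

Let $M=32^R$ and $m_t=M32^{-t}$, and let $A_0$ be the set of all pieces. Round $t=0,\dots,R$ has three steps.

1. Divide each piece of $A_t$ into $k16^t$ equal cells and construct fresh proxies (4).
2. Give each piece $J\in A_t$ the score $\inf_J\bar p$.
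3. Let $A_{t+1}$ consist of the $m_t$ pieces with the lowest scores.

The output $\hat y$ is the lowest score in round $R$. The output $\hat x$ is a point of the winning piece with $\bar p(\hat x)\le\hat y+\eta$.

### D. Description of VESA

VESA performs the vote and then the elimination rounds. The hub announces the $b_j$ in unary, which takes at most $2M$ bits. For $t<R$, it announces $A_{t+1}$ with $|A_t|$ bits. Each agent therefore reads at most $6M$ bits.

The number of cells that an agent processes is at most
$$Mk+2Mk+\sum_{t\ge1}m_{t-1}k16^t\le35Mk .$$
It thus makes at most $n_vMk$ queries, where $n_v=35(3v+2)$.

Given $n\ge n_v$, put $n'=\lfloor n/n_v\rfloor$. The parameters are chosen as follows.

- If $B\ge6$, let $M$ be the largest power of $32$ not exceeding $\min\{B/6,n',N\}$, and let $k=\lfloor n'/M\rfloor$.
- If $B<6$, construct (4) on $n'$ equal cells and minimize $\bar p$ to within $\eta$. This uses no feedback.

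## IV. Performance Analysis

### A. Accuracy

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. For $N\ge1$, $B\ge0$, and $n\ge n_v$, VESA with sufficiently small $\eta$ is an $(n,B)$-algorithm with accuracy*
$$O\Big(n^{-v}\big/\sqrt{N\min\{B+1,n,N\}}\Big).$$

*Proof.* See Appendix B. ∎

### B. Complexity

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and let $N,n\ge1$ and $B\ge0$. Consider an algorithm whose agents make at most $nN$ queries and read at most $BN$ bits in total. If it guarantees either one of the inequalities in (1) with probability at least $2/3$, then*
$$\epsilon=\Omega\Big(n^{-v}\big/\sqrt{N\min\{B+1,n,N\}}\Big).$$
*If the algorithm is deterministic, then $\epsilon=\Omega(n^{-v})$ for every $B$.*

*Proof.* See Appendix C. ∎

The hard instance has $M$ hidden sites, and each participating agent holds a positive or negative bump at one of them. The bumps cancel at every site but one. Even a hub that knows all the sites does not know which site belongs to which agent. It must therefore tell a typical agent about a constant fraction of the sites, which takes $\Omega(M)$ bits. Otherwise too few bumps are found to reveal the exceptional site.

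For $n\ge n_v$, the two theorems give
$$e(N,n,B)=\Theta\Big(n^{-v}\big/\sqrt{N\min\{B+1,n,N\}}\Big).\tag{5}$$
Equivalently, the optimal number of queries per agent has order
$$1+\big(\epsilon\sqrt{N\min\{B+1,N\}}\big)^{-1/v}+\big(\epsilon\sqrt N\big)^{-2/(2v+1)}.$$
The middle term dominates when $\epsilon\le N^{-v-1}$.

**Table I. Optimal queries per agent for $\epsilon\le N^{-v-1}$**

| Algorithms | Order of queries |
|---|---|
| Deterministic, any feedback | $\epsilon^{-1/v}$ |
| Randomized, querying first | $(\epsilon\sqrt N)^{-1/v}$ |
| Randomized, $1\le B\le N$ | $(\epsilon\sqrt{NB})^{-1/v}$ |
| Randomized, unlimited feedback | $(\epsilon N)^{-1/v}$ |

CPCA attains the first row when its degree is set by [1, Lemma 2], so it is query-optimal among deterministic algorithms. Randomization saves a factor $N^{1/(2v)}$ within its architecture. A second factor $N^{1/(2v)}$ is available only by leaving that architecture. For $v=1$, the network-wide totals have orders $N/\epsilon$, $\sqrt N/\epsilon$, and $1/\epsilon$, respectively.

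## V. Further Discussions

### A. One Intermediate Exchange on a General Graph

The elimination rounds send proxies to the hub. The vote needs much less traffic, and it already provides the gain up to a logarithm.

**Theorem 3.** *Suppose that Assumption 1 holds and that the agents share a seed and a rooted spanning tree of their network. Let $1\le M\le N$ and $k\ge1$. With at most $3(3v+2)Mk$ queries each, they can construct local proxies whose average satisfies*
$$\|\bar p-f\|_{[0,1]}=O\Big((Mk)^{-v}\ln(10M)\big/\sqrt{NM}\Big)$$
*with probability at least $2/3$. The only communication before the last query is one pass up and down the tree, with at most $2M$ bits per edge in each direction.*

*Proof.* See Appendix D. ∎

On a tree of bounded degree, each agent receives $O(M)$ bits before its last query. The accuracy is then within a factor $O(\ln(10M))$ of Theorem 2. The proxies have agent-dependent breakpoints, so their subsequent aggregation can cost more communication than in CPCA.

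### B. The Multivariate Extension

Let $|f|_{s,\gamma,C}=\big(\sum_{|\nu|=s}\int_C|\partial^\nu f|^\gamma\big)^{1/\gamma}$ be the Sobolev seminorm on a cube $C$.

**Theorem 4.** *Let $s,d$ be positive integers, let $1\le\gamma\le2$, and suppose that $r=s/d-1/\gamma>1$. Replace Assumption 1 by the requirement that each $f_i\in W^s_\gamma([0,1]^d)$ is continuous with seminorm at most $1$. Under Assumption 2, (5) holds with $r$ in place of $v$ for all $n\ge n_0$. The constants, including $n_0$, depend only on $s,d,\gamma$.*

*Proof.* See Appendix E. ∎

In particular, the trade-off occurs in the Hilbert spaces $H^s$ of integer order $s>3d/2$.

## VI. Conclusion

We determined, up to constants, the trade-off among accuracy, queries, and feedback for the finite-smoothness class of [1]. Querying first is optimal for deterministic algorithms, but it costs randomized algorithms a polynomial factor in the network size at high accuracy. The upper bounds use exact function values, and the constants have not been optimized. We have not treated analytic objectives or noisy queries, nor determined whether the logarithm can be avoided without a hub.

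## Appendix

### A. Proof of Lemma 1

For nonoverlapping cells, $\sum_C|D_{i,C}|$ is at most the total variation of $\varphi_i$. This proves (a).

We have $\mathbb ED_{i,C}^2=2\operatorname{Var}_C\varphi_i$, where the variance is taken at a uniform point of $C$. By the law of total variance, the variances on $q$ equal subcells sum to at most $q\operatorname{Var}_C\varphi_i$. Splitting therefore multiplies $w$ by at most $q^{1-2v}\le1/q$. This proves (b).

For (c), fix $C=[a,a+\ell]$ and condition on every agent's point $u'$. Averaging over $u$ gives
$$\mathbb EG_i(x)=\int_a^x\frac{(x-y)^{v-1}}{(v-1)!}\varphi_i(y)\,dy .$$
By Taylor's formula, this differs from $\tilde f_i$ by a polynomial of degree below $v$. Hence
$$p_i-f_i=(\mathrm{Id}-\Pi_C)(G_i-\mathbb EG_i)+(\mathrm{Id}-\Pi_C)(\tilde f_i-f_i).$$
The last term is $O(\eta)$. Let $\xi_C$ be the norm on $C$ of the average of the first terms.

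The function $G_i-\mathbb EG_i$ is the $(v-1)$-fold integral from $a$ of $\ell(X_i-\mathbb EX_i)$, where $X_i(y)=D_{i,C}\mathbf 1\{u\le y\}$. Applying (2) and removing the conditioning gives
$$\mathbb E\xi_C^p\le\big(O(\sqrt p\,\ell^v/N)\big)^p\,\mathbb E\Big(\sum_iD_{i,C}^2\Big)^{p/2}.$$
Put $\xi=\max_C\xi_C$ and sum over the cells. The inequality $\sum_Ca_C^{p/2}\le(\sum_Ca_C)^{p/2}$ for $a_C\ge0$ completes the proof. ∎

### B. Proof of Theorem 1

The budgets were checked in Section III-D. If $B<6$, Lemma 1 gives $S\le N$ and $\mathbb E\xi^2=O(n^{-2v}/N)$. Markov's inequality proves the claim.

Let $B\ge6$. Then $h=O(1/n)$ and $M=\Theta(\min\{B+1,n,N\})$. It suffices to prove accuracy $O(\Delta)$, where
$$\Delta=c_0h^v/\sqrt{NM}.$$
Choose $\eta$ so that both $\eta$ and $\beta$ are at most $\Delta2^{-R}$. Fix a minimizer of $f$ and a block $j^*$ containing it. Let $J^*$ be a piece of that block containing the minimizer.

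*Step 1: estimation errors.* Let $\xi_{J,t}$ be the variable of Lemma 1(c) for piece $J$ in round $t$, with $\xi_{J,t}=0$ if $J\notin A_t$. The cells in round $t$ do not overlap and have length at most $h16^{-t}$. Condition on the earlier rounds and apply Lemma 1(a),(c) to obtain
$$\mathbb E\sum_J\xi_{J,t}^2\le c_0^2(h16^{-t})^{2v}/N\le M\Delta^2\,256^{-t}.\tag{6}$$

The cells of $J^*$ are among those obtained by splitting each cell of $\mathcal C_{j^*}$ into $b_{j^*}16^t$ parts. Lemma 1(b),(c) and Lemma 2 give
$$\mathbb E\xi_{J^*,t}^2\le\frac{c_0^2h^{2v}}{N^216^t}\,\mathbb E\frac{W_{j^*}}{b_{j^*}}\le2\Delta^2\,16^{-t}.\tag{7}$$

Call $J$ *bad* in round $t$ if $\xi_{J,t}>6\Delta2^{-t}$. By (6), the probability that at least $m_t/2$ pieces are bad is at most $2^{-t}/18$. By (7), the probability that $J^*$ is bad is at most $4^{-t}/18$. Summed over $t$, these probabilities are less than $1/3$.

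Assume that none of these events occurs. On each piece of $A_t$ that is not bad, we have $|\bar p-f|\le\tau_t$, where $\tau_t=7\Delta2^{-t}$.

*Step 2: good pieces survive.* Put $T_t=2\sum_{j<t}\tau_j$. We claim that, for each $t\le R$, either $J^*\in A_t$ or at least $16m_t$ pieces $J\in A_t$ satisfy $\min_Jf\le f^*+T_t$.

This holds for $t=0$. Suppose it holds for some $t<R$ and that $J^*\notin A_{t+1}$. There are two cases.

- If $J^*\in A_t$, every retained score is at most the score of $J^*$, hence at most $f^*+\tau_t$.
- Otherwise, at least $16m_t-m_t/2\ge m_t$ pieces have scores at most $f^*+T_t+\tau_t$. Every retained score obeys the same bound.

More than $m_t/2=16m_{t+1}$ retained pieces are not bad. In both cases their minima are at most $f^*+T_{t+1}$, which proves the claim.

Since $m_R=1$, no piece is bad in round $R$. Therefore
$$f^*-\tau_R\le\hat y\le f^*+T_R+\tau_R,\qquad f(\hat x)\le\hat y+\eta+\tau_R .$$
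Both errors in (1) are at most $29\Delta$. ∎

### C. Proof of Theorem 2

Fix a smooth $\psi\ge0$ supported in $(0,1)$, with $|\psi'|\le1$, $\int|\psi^{(v+1)}|\le1$, and $\kappa=\max\psi>0$. Partition $[0,1]$ into $Z$ equal cells, numbered $0,\dots,Z-1$. The bump
$$\psi_z(x)=Z^{-v}\psi(Zx-z)$$
is supported in cell $z$, and $\pm\psi_z$ satisfy Assumption 1.

*Deterministic algorithms.* Take $Z=4n$ and run the algorithm on the zero input. Fewer than $2n$ cells are queried by more than $N/2$ agents. Choose another cell $z$ that does not contain $\hat x$, and give $-\psi_z$ to every agent that did not query it. The run is unchanged, but now $f^*\le-\kappa Z^{-v}/2$ and $f(\hat x)=0$. Either guarantee forces $\epsilon\ge\kappa Z^{-v}/4$.

*Randomized algorithms.* Put
$$\mu=\min\{B+1,n\},\qquad K=10^{11},\qquad M=K\mu .$$

First suppose that $N<2M$. It suffices to prove $\epsilon=\Omega(n^{-v}/N)$. Take $Z=100n$ and choose a uniformly random pair $(i,z)$. Give $-\psi_z$ to agent $i$ and zero to the others.

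The run on the zero input touches at most $nN$ of the $NZ$ agent–cell pairs. The two runs thus agree with probability at least $0.99$. On the zero input, $\hat x$ lies in the random cell with probability $1/Z$. Either guarantee therefore forces $\epsilon\ge\kappa Z^{-v}/(2N)$.

Now suppose that $N\ge2M$. Define
$$L=\lceil n/\mu\rceil,\qquad Z=ML\le2Kn,\qquad g=2\lfloor N/(2M)\rfloor,\qquad\omega=\lfloor\sqrt g\rfloor .$$
Then $N/(2M)\le g\le N/M$ and $1\le\omega\le g/2$. Group the cells into $M$ consecutive *segments* of $L$ cells. Form $g$ disjoint *teams* of $M$ agents, and give all remaining agents the zero function.

The distribution $P_0$ makes the following independent choices.

- In each segment $j$, choose a uniform cell $z_j$, called *site $j$*.
- For each team $t$, choose a uniform bijection $\pi_t$ from its members to $\{1,\dots,M\}$.
- For each $j$, choose $(\sigma_{t,j})_{t\le g}$ uniformly among the $\pm1$ vectors with sum zero.

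An agent $i$ in team $t$ with $\pi_t(i)=j$ receives $f_i=\sigma_{t,j}\psi_{z_j}$. The distribution $P_j$ is the same, except that the signs at site $j$ sum to $-2\omega$. Thus $f=0$ under $P_0$, and $f=-(2\omega/N)\psi_{z_j}$ under $P_j$.

A team member's *hit* is its first query in the cell containing its own bump. A *probe* is its first query in a given site, made no later than its hit. Let $Q$ be the total number of probes.

*Step 1: little feedback permits few probes.* We show that
$$\mathbb E_{P_0}Q\le8\mu N.\tag{8}$$
If $\mu=n$, this follows from $Q\le nN$. Suppose that $\mu=B+1$, and fix the seed.

For a binary string $b$, run agent $i$'s program with all query answers zero and with $b$ as its incoming bits. Stop if it requests further bits. For an integer $l\ge1$, let $X_i(b,l)$ be the number of sites touched by its first $l\cdot n$ queries.

These queries do not depend on the sites. Hence $X_i(b,l)$ is a sum of independent Bernoulli variables, one per segment, with mean at most $l\cdot n/L\le l\mu$. It follows that $\mathbb Ee^{X_i(b,l)}\le e^{2l\mu}$. Define
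$$Y_i=\sup_{b,l}\big(X_i(b,l)-3l\mu-2|b|\big).$$
Then
$$\mathbb Ee^{Y_i}\le\sum_{l\ge1}e^{-l}\sum_{m\ge0}2^me^{-2m}<1,$$
so $\mathbb EY_i\le0$ by Jensen's inequality.

In the actual run, let agent $i$ make $n_i$ queries and read $B_i$ bits. All its answers before its hit are zero. Its probes therefore also occur in the run above, with its actual bit string and $l=\lfloor n_i/n\rfloor+1$. Their number is at most
$$Y_i+3\mu(n_i/n+1)+2B_i .$$
Summing over team members gives $\mathbb EQ\le6\mu N+2BN$, which proves (8).

*Step 2: few probes give few hits.* Fix the seed, sites, and signs, so that only the bijections are random. List the probes chronologically.

The hit-or-miss outcomes of earlier probes determine the entire run up to the next probe. Indeed, an agent's objective is determined once it has hit. Before its hit, each of its queries that is not a probe returns zero.

Consequently, the positions of the first $H$ hits in the list determine $H$ agent–site pairs. If $H_t$ of these pairs belong to team $t$, the probability that all of them agree with the bijections is at most
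$$\prod_t\frac{(M-H_t)!}{M!}\le\Big(\frac eM\Big)^H .$$
Here we used $M!/(M-a)!\ge(M!)^{a/M}\ge(M/e)^a$. The probability of at least $H$ hits among the first $Q_0$ probes is thus at most
$$\binom{Q_0}{H}\Big(\frac eM\Big)^H\le\Big(\frac{e^2Q_0}{HM}\Big)^H .$$

Take $Q_0=800\mu N$ and $H=\lceil12000N/K\rceil$. The last bound is at most $2^{-H}\le0.01$, and (8) gives $P_0(Q>Q_0)\le0.01$. With probability at least $0.98$, the number of hits is therefore at most
$$12000N/K\le24000Mg/K .$$

Let $\theta=10^{-4}$, and call a site *exposed* if it receives more than $\theta g$ hits. On the event just described, at most $24000M/(K\theta)\le M/100$ sites are exposed. Hence
$$\frac1M\sum_{j=1}^MP_0(\text{site }j\text{ is exposed})\le0.03.\tag{9}$$

*Step 3: few hits conceal the imbalance.* Fix $j$ and all randomness except the signs at site $j$. Each hit at that site reveals one new sign. By exchangeability, the revealed signs are distributed as draws without replacement from an urn of $g$ signs. The urn has $g/2$ plus signs under $P_0$ and $g/2-\omega$ under $P_j$. The run is a function of the sequence of draws.

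After $a<\theta g$ draws, the conditional probability of a plus sign under $P_0$ lies in $[1/3,2/3]$. Under $P_j$ it is smaller by $\omega/(g-a)$. Relative entropy is at most the chi-square divergence, so the relative entropy of this draw, of $P_j$ with respect to $P_0$, is at most
$$\frac92\Big(\frac{\omega}{g-a}\Big)^2\le\frac8g .$$
By the chain rule and Pinsker's inequality, the laws of the first $\lfloor\theta g\rfloor$ draws are within total variation distance $2\sqrt\theta=0.02$.

Couple these draws optimally. The two runs then agree unless these draws differ or site $j$ is exposed under $P_0$. By (9), the total variation distance between the output laws under $P_0$ and $P_j$, averaged over $j$, is at most $0.05$.

*Step 4: conclusion.* Suppose that $\epsilon<\Gamma$, where $\Gamma=\omega\kappa Z^{-v}/N$. Under $P_j$ we have $f^*=-2\Gamma$.

A correct $\hat x$ lies in segment $j$ with $P_j$-probability at least $2/3$. Under $P_0$, the probabilities of the segments average to $1/M$. Step 3 would give $2/3\le1/M+0.05$, which is false.

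For a correct $\hat y$, the event $\hat y<-\Gamma$ has probability at least $2/3$ under every $P_j$ and at most $1/3$ under $P_0$. This also contradicts Step 3.

Hence $\epsilon\ge\Gamma=\Omega(n^{-v}/\sqrt{N\mu})$, and in the present case $\mu=\min\{B+1,n,N\}$. ∎

### D. Proof of Theorem 3

Perform the vote of Section III-B. Add the tallies up the tree and send the total back down. Each tally has $M$ entries with sum at most $M$, so its unary encoding has at most $2M$ bits. Then construct (4) with $k$ cells on every piece. Including the vote, each agent processes at most $3Mk$ cells.

Put $p=\ln(10M)>2$, and condition on a vote satisfying the second claim of Lemma 2. On block $j$, the cells have length $h/b_j$. By Lemma 1(a), their sum $S$ is a sum over agents of independent $[0,1]$-valued variables. Lemma 1(b),(c) and (3) give
$$\|\xi_j\|_p=O\Big(\frac{h^v}N\sqrt{p\,(W_j/b_j+p)}\Big)=O\Big(\frac{h^vp}{\sqrt{NM}}\Big),$$
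where the last step uses $M\le N$.

Markov's inequality gives $\mathbb P(\xi_j>e\|\xi_j\|_p)\le1/(10M)$. A union bound over the blocks, with $\eta$ sufficiently small, proves the estimate with probability at least $0.8$. ∎

### E. Proof of Theorem 4

*Lower bound.* Appendix C uses only the disjointness of the cells and the height of the bumps. The unit cube contains $Z$ disjoint open cubes of volume $\Theta(1/Z)$. Each supports a smooth bump with seminorm at most $1$ and height $\Theta(Z^{-r})$. The same proof applies, with segments taken to be groups of $L$ cubes.

*Upper bound.* We replace (4) by a single-term randomized multilevel estimator, in the manner of [13]. Cells are now dyadic cubes, and $\ell$ denotes volume. Let $\Pi_C$ be tensor-product interpolation of degree $s-1$ in each variable. Since $s>d/\gamma$, the Bramble–Hilbert interpolation estimate [14, Sec. 3.1] gives
$$\|f_i-\Pi_Cf_i\|_C=O\big(\operatorname{vol}(C)^r|f_i|_{s,\gamma,C}\big).\tag{10}$$

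For a dyadic cube $E$, let $\delta_Ef_i$ be the piecewise interpolant on the children of $E$ minus $\Pi_Ef_i$, extended by zero. Use half-open cubes to assign shared boundaries. Then $\delta_Ef_i$ obeys the bound (10) on $E$, and
$$f_i=\Pi_Cf_i+\sum_{E\subseteq C}\delta_Ef_i$$
uniformly on $C$.

Put $\alpha=d(r-1)/2$, and let $l(E)$ be the depth of $E$ below $C$. Agent $i$ independently selects one cube $E\subseteq C$ with probability
$$P(E)=(1-2^{-\alpha})\,2^{-(\alpha+d)l(E)}.$$
With $O(1)$ queries, it computes
$$p_i=\Pi_Cf_i+\frac{\delta_Ef_i}{P(E)},\qquad D_{i,C}=c\,\ell^{-r}\,2^{\alpha l(E)/2}\,\frac{\|\delta_Ef_i\|_E}{P(E)},$$
where $c>0$ is a small constant. We verify the parts of Lemma 1 used by VESA, with $r$ in place of $v$.

(a) Since $3\alpha/2\le d(r-1)$, (10) gives $D_{i,C}\le|f_i|_{s,\gamma,C}$ for small $c$. Since $\gamma\le2$, the squares sum to at most $1$.

(b) The quantity $w(\mathcal C)$ is a fixed multiple of
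$$\sum_i\sum_{C\in\mathcal C}\sum_{E\subseteq C}2^{(2\alpha+d)l(E)}\|\delta_Ef_i\|_E^2 .$$
Splitting each cell into $q=2^{dj}$ cubes deletes some terms and lowers every remaining depth by $j$. This multiplies the sum by at most $1/q$.

(c) The functions $\delta_Ef_i$ lie in a space of fixed finite dimension, on which the supremum and normalized $L_2$ norms are equivalent. The contributions of $E$ to the errors $p_i-f_i$ are independent and have mean zero. The expected squared norm of their sum is therefore $O(\sum_i\|\delta_Ef_i\|_E^2/P(E))$. Cubes of equal depth are disjoint. Applying Cauchy–Schwarz across depths with weights $2^{-\alpha l}$ gives $\mathbb E\xi^2=O(w(\mathcal C)/N^2)$, with $\beta=0$.

Finally, take $M$ to be a power of $32^d$ and $k$ a power of $2^d$. Round $b_j$ and the refinement factors $16^t$ up to powers of $2^d$. All blocks, pieces, and cells are then dyadic cubes. Rounding preserves (6) and (7) and increases the budgets by constant factors, which we absorb by decreasing $M$ and $n'$. For $B$ below a constant, use a single uniform dyadic partition without feedback. Appendix B now applies. ∎
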